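# Sharp Evaluation Complexity of Monotone Batch Targets for Hamilton–Jacobi Q-Learning with Lipschitz Continuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate Hamilton–Jacobi Q-learning can be when its maximization step is replaced by one batch of $N$ evaluations of the Q-function. We consider all monotone targets, possibly randomized, that use the same rule at every state-action pair. The data are bounded and Lipschitz, and the discount rate exceeds their Lipschitz constant. For sampling interval $h$, action dimension $m\ge3$ and $N$ above a constant depending on $m$, the best worst-case error has exact order
$$h+\frac{\sqrt h}{N}+\Big(\frac{h^{(m-2)/2}}{N}\Big)^{4/(3m-5)}.$$
For $m=2$ it is $h+\sqrt h/N^2$. Thus convergence of order $2/3$ takes $\Theta(h^{-1/6})$ evaluations in every fixed dimension $m\ge3$, while for any higher order the exponent grows linearly with $m$. First order takes $\Theta(h^{-(m-1)/4})$ evaluations. We also construct a monotone target with error $O(h\log^2(1/h))$ that uses only $O(\log^2(1/h))$ evaluations, chosen sequentially.

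## 1 Introduction

Q-learning with continuous actions requires a maximization in every target value. Methods without an actor perform it by numerical optimization [1] or by comparing sampled actions [2]. In either case, a basic measure of cost is the number of evaluations of the Q-function.

For deterministic continuous-time systems, Kim, Shin and Yang [3] restrict the controls to be Lipschitz continuous and derive a Hamilton–Jacobi–Bellman (HJB) equation for the Q-function. They propose two targets. The first maximizes exactly over a small Euclidean ball of actions. It defines a monotone contraction, on which their convergence theorem rests, but it involves infinitely many values of the Q-function. The second takes one normalized gradient step. It is cheap and locally accurate for smooth functions, but it is not monotone and is not covered by that theorem. Later work studies the dependence on the Lipschitz constraint [4] and evaluates monotone stencils on neural networks [5]. We ask how cheap and accurate a target can be if it is to remain monotone.

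Numerical analysis provides two reference points. Monotone difference schemes with a fixed stencil converge at order $1/2$ [6], and this order is known to be sharp in the related setting of conservation laws [7, 8]. Semi-discrete schemes with exact maximization can reach order one [9, 10]. Restricting their maximum to a net of $N$ directions adds a consistency error of order $N^{-2/(m-1)}$, so this route to first order uses about $h^{-(m-1)/2}$ evaluations. Lower bounds on stencils have been studied for anisotropic diffusions, where the issue is consistency [11, 12]. To our knowledge, the optimal relation between stencil size and convergence rate for the Euclidean Hamiltonian was not known.

In this work, we find that relation up to constant factors. The result covers all monotone targets whose evaluation points are chosen before any value is read and whose rule does not depend on the state-action pair. The target need not be convex, homogeneous, local or deterministic. We assume bounded Lipschitz data and a discount rate above their Lipschitz constant.

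The answer comes from two scales. To achieve error $\varepsilon$, the batch must approximate every unit velocity to within about $\varepsilon/\sqrt h$ along that velocity, but only to within about $\varepsilon^{3/4}/\sqrt h$ across it. We prove necessity by comparing the learned Q-functions of two test problems. For the upper bound, we show that transverse errors can be steered away at a quadratic loss of speed. Convexity is known to improve vanishing viscosity rates in a similar spirit [13], although that result concerns uniformly convex Hamiltonians, which ours is not. Finally, we show that sequential evaluations can be exponentially more efficient than a batch.

Section 2 defines the targets. Section 3 gives the matching bounds for batches, and Section 4 gives the sequential construction. Appendix A contains a linear-quadratic estimate, and Appendix B contains the remaining proofs.

## 2 Monotone Targets for Hamilton–Jacobi Q-Learning

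Let $\dot x=f(x,a)$ with $x\in\mathbb R^n$ and $a\in\mathbb R^m$. With the Lipschitz bound on controls normalized to one, the Q-function of [3] is
$$Q(x,a):=\sup\Big\{\int_0^\infty \exp(-\gamma t)\,r(x(t),a(t))\,dt\ \Big|\ x(0)=x,\ a(0)=a,\ a(\cdot)\text{ is 1-Lipschitz}\Big\}.$$
It is the viscosity solution of $\gamma Q-\nabla_xQ\cdot f-|\nabla_aQ|-r=0$, where $|\cdot|$ is the Euclidean norm.

**Assumption 1.** We have $\gamma>1$, $|f|\le1$ and $|r|\le1$. Each of $f$ and $r$ changes by at most $|x-x'|+|a-a'|$ between $(x,a)$ and $(x',a')$.

Throughout, Assumption 1 holds, $0<h\le1/(2\gamma)$ and $\beta:=1-\gamma h$. Let $\xi(x,a;h)$ be the state reached from $x$ by holding $a$ for time $h$. For an action sequence $\mathbf a=(a_k)$, set
$$J(x,\mathbf a):=h\sum_{k\ge0}\beta^kr(x_k,a_k),\qquad x_0=x,\quad x_{k+1}=\xi(x_k,a_k;h).$$
Call $\mathbf a$ *admissible* if $|a_{k+1}-a_k|\le h$ for all $k$. The semi-discrete Q-function $Q^{h,\star}(x,a)$ is the supremum of $J(x,\mathbf a)$ over admissible sequences with $a_0=a$. By [3, Proposition 2],
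$$Q^{h,\star}(x,a)=hr(x,a)+\beta\sup_{|b|\le1}Q^{h,\star}(\xi(x,a;h),a+hb).\tag{2.1}$$
We will use the following standard estimates.

**Lemma 1.** *For a constant $C$ depending only on $\gamma$ and any two action sequences,*
$$|J(x,\mathbf a)-J(x',\mathbf a')|\le C\Big(|x-x'|+h\sum_k\beta^k|a_k-a_k'|\Big).\tag{2.2}$$
*Moreover, $Q^{h,\star}$ is $C$-Lipschitz and $\|Q^{h,\star}-Q\|_\infty\le Ch$.*

We now replace the supremum in (2.1) by a general rule.

**Definition 1.** A *monotone rule* is a functional $\mathcal M$ on bounded continuous functions $u:\mathbb R^m\to\mathbb R$ that preserves order and commutes with adding constants. Equivalently,
$$\mathcal M[u]-\mathcal M[v]\le\sup(u-v).$$
It is a *batch rule of size $N$* if
$$\mathcal M[u]=\mathbb E\,F\big(u(b_1),\dots,u(b_N)\big),$$
where $(F,b_1,\dots,b_N)$ is random with a law independent of $u$, and $F(s)-F(t)\le\max_i(s_i-t_i)$ for all $s,t\in\mathbb R^N$. The expectation is assumed to exist and be finite.

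The points $b_i$ may lie anywhere in $\mathbb R^m$. Examples include the maximum over a net, the expected best of $N$ samples, log-sum-exp, quantiles, and monotone upwind or Lax–Friedrichs formulas. A rule may depend on $h$, $m$ and $\gamma$, but not on $(x,a)$ or on the unknown $(f,r)$.

For a monotone rule, the operator
$$(\mathcal TV)(x,a):=hr(x,a)+\beta\,\mathcal M\big[b\mapsto V(\xi(x,a;h),a+hb)\big]$$
is a monotone $\beta$-contraction on bounded uniformly continuous functions. Let $Q^{\mathcal M}$ be its fixed point. As in [3, Theorem 2], the iteration $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\mathcal TQ_k$ converges uniformly to $Q^{\mathcal M}$ when $0\le\alpha_k\le1$ and $\sum\alpha_k=\infty$. We therefore study
$$\mathcal E_h(\mathcal M):=\sup_{n,f,r}\|Q^{\mathcal M}-Q\|_\infty,$$
where the supremum is over all problems satisfying Assumption 1 with the given $m$ and $\gamma$.

## 3 Batch Targets

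### 3.1 Necessary and Sufficient Resolution

We first show that an accurate batch must come close to every unit velocity.

**Proposition 1.** *There are $\varepsilon_0\in(0,1)$ and $C_0\ge1$, depending only on $\gamma$, with the following property. Suppose that $h\le\varepsilon\le\varepsilon_0$ and that a batch rule satisfies $\mathcal E_h(\mathcal M)\le\varepsilon$. Then for every unit vector $e$, with probability at least $1/2$, some point $b$ of the batch satisfies*
$$|e\cdot b-1|\le C_0\frac{\varepsilon}{\sqrt h},\qquad |b-e|\le C_0\frac{\varepsilon^{3/4}}{\sqrt h}.\tag{3.1}$$

The proof uses only the scalar system $\dot x=1$. Conversely, the same two scales suffice for unbiased interpolation.

**Proposition 2.** *Let $\varepsilon\ge h$ and let $S\subset\mathbb R^m$ be finite. Suppose that for each unit vector $e$ there is a probability measure $\mu_e$ on $S$ with*
$$\int b\,d\mu_e=e,\qquad\int(e\cdot b-1)^2d\mu_e\le\frac{\varepsilon^2}{h},\qquad\int|b-e|^2d\mu_e\le\frac{\varepsilon^{3/2}}{h}.\tag{3.2}$$
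*Then the batch rule $\mathcal M[u]:=\sup_{|e|=1}\int u\,d\mu_e$ satisfies $\mathcal E_h(\mathcal M)\le Cm\varepsilon$, where $C$ depends only on $\gamma$.*

This rule is a Markov chain approximation in the sense of [14]. Simply adding up the variances in (3.2) would give error $\varepsilon^{3/4}$. The improvement to $\varepsilon$ is what makes the upper and lower bounds meet.

### 3.2 Optimal Convergence Rates

Define
$$\rho_m(h,N):=\begin{cases}h+\sqrt h/N^2,&m=2,\\[2pt] h+\sqrt h/N+\big(h^{(m-2)/2}/N\big)^{4/(3m-5)},&m\ge3.\end{cases}$$

**Theorem 1.** *Let $m\ge2$. Under Assumption 1, there are $c,C>0$ depending only on $m$ and $\gamma$, and $N_0$ depending only on $m$, such that the following hold for $0<h\le1/(2\gamma)$.*

*(i) Every batch rule of size $N\ge1$ satisfies $\mathcal E_h(\mathcal M)\ge c\,\rho_m(h,N)$.*

*(ii) For every $N\ge N_0$, some deterministic batch rule of size at most $N$ satisfies $\mathcal E_h(\mathcal M)\le C\rho_m(h,N)$.*

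For $m=1$ there is no trade-off, since the two points $\pm1$ give error $O(h)$ by Proposition 2.

The contraction factor is $1-\gamma h$, so the convergence guarantee uses on the order of $1/h$ sweeps to halve the iteration error. This makes $N/h$ a natural measure of work per state-action pair when $h$ can also be chosen.

**Corollary 1.** *Fix $m\ge2$ and $\gamma>1$.*

*(i) For $1/2\le\alpha\le1$, the batch size necessary and sufficient for $\mathcal E_h=O(h^\alpha)$ has order $h^{-\nu}$, where $\nu=(2\alpha-1)/4$ for $m=2$ and*
$$\nu=\alpha-\tfrac12+\tfrac34(m-3)\max\{\alpha-\tfrac23,\,0\}\qquad\text{for }m\ge3.$$

*(ii) As $\varepsilon\to0$, the infimum of $N/h$ over sampling intervals and batch rules with $\mathcal E_h\le\varepsilon$ has order $\varepsilon^{-5/4}$ for $m=2$, $\varepsilon^{-3/2}$ for $m=3$, and $\varepsilon^{-7/4}$ for every $m\ge4$.*

Up to order $2/3$, the constants can also be kept polynomial in the dimension.

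**Proposition 3.** *For each integer $q\ge\sqrt m$, there is a deterministic batch rule using $4mq$ points on the coordinate axes such that*
$$\mathcal E_h(\mathcal M)\le Cm\big((mh)^{2/3}+\sqrt{mh}/q\big),$$
*where $C$ depends only on $\gamma$. In particular, $O(m^{3/2}+mh^{-1/6})$ evaluations give error $O(m^{5/3}h^{2/3})$.*

## 4 Sequential Targets

For a Q-function independent of the state, the gradient target of [3] is $u(\nabla u(0)/|\nabla u(0)|)$. This is not monotone, because an arbitrarily small uniform perturbation of $u$ can reverse $\nabla u(0)$. We recover monotonicity by limiting the curvature of $u$ before taking gradient steps. The construction is related to filtered schemes [15], which accept an accurate value when it is close to a monotone one. Those schemes are only approximately monotone.

Fix a simplex $\Sigma\supset[-4,4]^m$. Let $g_0$ be the affine interpolant of $u$ at its vertices, and let $u_-$ and $u_+$ be the smallest and largest vertex values. With $\phi$ the centered cubic B-spline, set
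$$S_kg(b):=\sum_{j\in\mathbb Z^m}g(2^{-k}j)\prod_{i=1}^m\phi(2^kb_i-j_i).$$
Let $\ell:=\lceil\log_2(1/h)\rceil$ and $\lambda_k:=\delta4^{-k}/\ell$, where $0<\delta\le1$. For $k=1,\dots,\ell$, define on $\Omega_k:=\{|b|_\infty\le1+2^{1-k}\}$
$$g_k:=S_k\,\operatorname{median}\big\{u,\ (1-\lambda_k)g_{k-1}+\lambda_ku_-,\ (1-\lambda_k)g_{k-1}+\lambda_ku_+\big\}.\tag{4.1}$$

**Theorem 2.** *Under Assumption 1, for a sufficiently small $\delta=\delta(m)$, the rule $\mathcal M[u]:=\max_{|b|\le1}g_\ell(b)$ is monotone and satisfies*
$$\mathcal E_h(\mathcal M)\le Ch\log^2(1/h),$$
*where $C$ depends only on $m$ and $\gamma$. For every $u$, its value is determined exactly by at most $m+1+9^m\ell(\ell+1)$ sequentially chosen evaluations of $u$.*

The evaluation points are found by iterating $b\leftarrow\nabla g_\ell(b)/|\nabla g_\ell(b)|$. For $m\ge2$, Theorem 1 shows that a batch rule of the same accuracy needs $h^{-(m-1)/4}$ evaluations, up to logarithmic factors.

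### 4.1 Discussion

**What is counted.** We count evaluations of the Q-function, not the arithmetic that combines them. The error is that of the limit of synchronous Q-learning, with the expected target in the randomized case. Function approximation and sampling errors are not included.

**Scope of the lower bound.** Theorem 1 does not cover rules that vary with $(x,a)$. It also does not cover nonmonotone targets, such as the gradient target of [3]. Theorem 2 shows that the restriction to one batch cannot be removed. We do not claim that its logarithmic factors are optimal.

## 5 Conclusions

For bounded Lipschitz data and a discount rate above their Lipschitz constant, we have determined the optimal error of monotone batch targets that use one rule at all state-action pairs. Order $2/3$ is the highest order for which the exponent of the batch size stays bounded as the action dimension grows. Sequential evaluations give nearly first order at polylogarithmic cost in each fixed dimension. The trade-off for a fixed number of batches greater than one remains open.

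## Appendix A. A Linear-Quadratic Estimate

The next lemma corrects noise by a control acting in the same, varying, subspace. Its two parts use the Riccati recursions of control and of filtering [16]. The log-determinant potential is borrowed from the analysis of least squares [17].

Let $0<\kappa\le1$, and let $K$ be an integer with $K\kappa\ge1$ and $K\kappa^2\le2$. On a finite filtered probability space, write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. For $0\le k<K$, let $\Pi_k$ be an $\mathcal F_k$-measurable orthogonal projection of $\mathbb R^m$. Let $\chi_k\in\operatorname{ran}\Pi_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E_k\chi_k=0$ and $\mathbb E_k|\chi_k|^2\le\kappa$. Consider
$$y_{k+1}=y_k+\kappa w_k+\chi_k,\qquad w_k\in\operatorname{ran}\Pi_k,\tag{A.1}$$
with cost
$$\Gamma:=|y_0|^2+|y_K|^2+\frac1K\sum_{k<K}\big(|y_k|^2+|w_k|^2\big).$$

**Lemma 2.** *(a) If the projections are deterministic, there are matrices $L_k$, depending only on them and on $K,\kappa$, such that $y_0=0$ and $w_k=L_ky_k$ give $\mathbb E\Gamma\le15m$.*

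*(b) In general, (A.1) has a solution $(y,w)$, not necessarily adapted, with $\mathbb E\Gamma\le30m$.*

*Proof.* For any sequence of projections, define
$$P_0=K\kappa I,\qquad G_k=(P_k^{-1}+\kappa\Pi_k)^{-1},\qquad P_{k+1}=G_k+\kappa I.$$
By induction, $I\preceq P_k\preceq(K+k)\kappa I$ and $(1+\kappa)^{-1}I\preceq G_k\preceq P_k$. In particular, $\kappa P_k\preceq4I$. Since $\log(1+t)\ge t/5$ on $[0,4]$,
$$\frac\kappa5\operatorname{tr}(P_k\Pi_k)\le\log\det\big(I+\kappa P_k^{1/2}\Pi_kP_k^{1/2}\big)=\log\det P_k-\log\det G_k.$$
Also, $\log\det P_{k+1}-\log\det G_k\le\kappa\operatorname{tr}G_k^{-1}\le2m\kappa$. We sum over $k$ and use $\log\det P_0\le mK\kappa$ and $\log\det P_K\ge0$ to obtain
$$\sum_{k<K}\operatorname{tr}(P_k\Pi_k)\le15mK.\tag{A.2}$$

For $P\succ0$ and $G=(P^{-1}+\kappa\Pi)^{-1}$, completing the square gives
$$\min_{w\in\operatorname{ran}\Pi}\big\{\kappa|w|^2+(y+\kappa w)^\top P(y+\kappa w)\big\}=y^\top Gy,\tag{A.3}$$
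with minimizer $w=-\Pi Gy$. We also have $\chi^\top P\chi\le|\chi|^2\operatorname{tr}(P\Pi)$ for $\chi\in\operatorname{ran}\Pi$.

(a) Run the recursion in reverse order: $\hat P_K=K\kappa I$ and $\hat P_k=\kappa I+(\hat P_{k+1}^{-1}+\kappa\Pi_k)^{-1}$. Let $w_k$ be the minimizer in (A.3) for $\hat P_{k+1}$, $\Pi_k$ and $y_k$. Then
$$\mathbb E_k[y_{k+1}^\top\hat P_{k+1}y_{k+1}]+\kappa(|y_k|^2+|w_k|^2)\le y_k^\top\hat P_ky_k+\kappa\operatorname{tr}(\hat P_{k+1}\Pi_k).$$
Summing and applying (A.2) to the reversed sequence gives $K\kappa\,\mathbb E\Gamma\le15mK\kappa$.

(b) Set $\Psi_0(y)=K\kappa|y|^2$ and
$$\tilde\Psi_k(y)=\min_{w\in\operatorname{ran}\Pi_k}\{\kappa|w|^2+\Psi_k(y-\kappa w)\},\qquad\Psi_{k+1}(y)=\kappa|y|^2+\tilde\Psi_k(y-\chi_k).$$
By (A.3), $\Psi_k$ and $\tilde\Psi_k$ are quadratic polynomials with quadratic parts $P_k$ and $G_k$. Their coefficients are $\mathcal F_k$-measurable. Since $\tilde\Psi_k(0)\le\Psi_k(0)$ and $G_k\preceq P_k$,
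$$\mathbb E_k\Psi_{k+1}(0)=\mathbb E_k\tilde\Psi_k(-\chi_k)\le\Psi_k(0)+\kappa\operatorname{tr}(P_k\Pi_k).$$
Inequality (A.2) holds on every sample path, so $\mathbb E\Psi_K(0)\le15mK\kappa$. By construction, $\Psi_K(0)$ is the minimum of
$$K\kappa|y_0|^2+\kappa\sum_{k<K}(|w_k|^2+|y_{k+1}|^2)$$
over solutions of (A.1) with $y_K=0$. The minimizer satisfies $K\kappa\Gamma\le2\Psi_K(0)$. ∎

## Appendix B. Proofs

In each proof, $c$ and $C$ denote positive constants with the dependence allowed in the statement being proved.

### B.1 Lemma 1

*Proof.* Let $d_k=|x_k-x_k'|$. Gronwall's inequality gives
$$d_{k+1}\le\exp(h)d_k+2h|a_k-a_k'|.$$
The sum $X=h\sum\beta^kd_k$ is finite because $f$ is bounded. Hence
$$(1-\beta\exp(h))X\le hd_0+2h^2\sum_k\beta^k|a_k-a_k'|.$$
Since $1-\beta\exp(h)\ge(\gamma-1)h/2$, this proves (2.2). Translating admissible sequences then shows that $Q^{h,\star}$ is Lipschitz.

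Admissible sequences are exactly the samples $a(kh)$ of 1-Lipschitz controls. We pass from the continuous return to $J$ in three steps. Holding the samples changes the action by at most $h$ and the state at time $t$ by at most $h(\exp(t)-1)$, so it changes the return by at most $h/(\gamma-1)$. Freezing the state in the reward on each sampling interval costs at most $h/\gamma$. Finally, the weights $\exp(-\gamma t)$ and $\beta^{\lfloor t/h\rfloor}$ both have integral $1/\gamma$, and the second is at most $\exp(\gamma h)$ times the first. Their $L^1$ distance is therefore at most $4h$. Taking suprema completes the proof. ∎

### B.2 Proposition 1

*Proof.* Take $n=1$ and $f\equiv1$. We decrease $\varepsilon_0\le1/4$ finitely many times, depending only on $\gamma$. Write $s_\pm=\max\{\pm s,0\}$.

*Step 1: a target moving at full speed.* Put $z=a-xe$, $s=e\cdot z$ and $z^\perp=z-se$, and take $r=-\min\{|z|,1\}$. The operator $\mathcal T$ preserves functions of $z$, so $Q^{\mathcal M}=U(z)$, where
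$$\beta\,\mathcal M\big[b\mapsto U(z+h(b-e))-U(z)\big]=h\big(\gamma U(z)+\min\{|z|,1\}\big).\tag{B.1}$$
The true Q-function also depends only on $z$, and $Q(0)=0$. Every control satisfies $|\dot z|\le2$ and $\dot s\le0$. With $c_0=\exp(-\gamma/4)/8$, these two facts give
$$Q(z)\le-c_0\min\{|z|,1\}^2,\qquad Q(z)\le-\min\{s_-,1\}/\gamma.\tag{B.2}$$

Write $\langle y\rangle=(\varepsilon^2+|y|^2)^{1/2}$ and consider the concave function
$$W(z)=\frac1{8\gamma}\big(2s-\langle s\rangle-\sqrt\varepsilon\,\langle z^\perp\rangle\big).$$
On the closed unit ball, $W\ge-s_-/(2\gamma)-\sqrt\varepsilon$. Averaging the bounds in (B.2) shows that, on this ball,
$$U-W\le-c_0|z|^2/2+2\sqrt\varepsilon.$$
On the other hand, $(U-W)(0)\ge-\varepsilon$. A maximum point $z_0$ of $U-W$ on the ball therefore satisfies
$$|z_0|\le C\varepsilon^{1/4}\le\tfrac14,\qquad U(z_0)\ge W(z_0)-\varepsilon\ge-\frac{|z_0|}{2\gamma}-2\varepsilon.\tag{B.3}$$
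Set $u(b)=U(z_0+h(b-e))-U(z_0)$. By (B.1),
$$\beta\mathcal M[u]\ge h(|z_0|/2-2\gamma\varepsilon).\tag{B.4}$$
The vector $p=\nabla W(z_0)$ has $1\le8\gamma\,p\cdot e\le3$ and $8\gamma|p^\perp|\le\sqrt\varepsilon$. Thus
$$\frac1{8\gamma}\le|p|\le\frac1{2\gamma},\qquad|p|-p\cdot e\le\varepsilon.\tag{B.5}$$

*Step 2: a front that cannot be overtaken.* Put $e'=p/|p|$ and $\sigma=e'\cdot a-x$, and now take $r=\min\{\sigma_+,1\}$. No control increases $\sigma$, and $\dot a=e'$ keeps it constant. Hence $Q=r/\gamma$. As before, $Q^{\mathcal M}=V(\sigma)$ for some function $V$.

On $[-1,1]$ we have $Q-|p|\sigma\ge|\sigma|/(8\gamma)$. A minimum point $\sigma_0$ of $V-|p|\sigma$ on this interval thus satisfies $|\sigma_0|\le16\gamma\varepsilon\le1/4$. For $v(b)=V(\sigma_0+h(e'\cdot b-1))-V(\sigma_0)$, the fixed point equation gives
$$\beta\mathcal M[v]=h\big(\gamma V(\sigma_0)-r(\sigma_0)\big)\le\gamma h\varepsilon.\tag{B.6}$$

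*Step 3: comparison.* Write $y=h(b-e)$ and
$$B(y)=W(z_0)+p\cdot y-W(z_0+y)\ge0.$$
If $|y|\le1/2$, then $|z_0+y|\le1$ and $|h(e'\cdot b-1)|\le1/2+h\le3/4$. The choices of $z_0$ and $\sigma_0$, together with (B.5), give
$$u(b)\le p\cdot y-B(y),\qquad v(b)\ge h(p\cdot b-|p|)\ge p\cdot y-h\varepsilon.$$
If $|y|>1/2$, then $|z_0+y|\ge1/4$. By (B.2) and (B.3), $u(b)\le-c_0/16+C\varepsilon^{1/4}$. Also $v(b)\ge-18\varepsilon$, because $V\ge-\varepsilon$ and $V(\sigma_0)\le17\varepsilon$. So $u(b)-v(b)\le-c_0/32$ for small $\varepsilon_0$.

Define $D(b)=B(y)$ in the first case and $D(b)=c_0/32$ in the second. Then $u-v\le h\varepsilon-D$ everywhere. Since $\mathcal M$ is a batch rule,
$$\mathcal M[u]-\mathcal M[v]\le h\varepsilon-\mathbb E\min_iD(b_i).$$
Combining this with (B.4), (B.6) and $\beta\ge1/2$ yields
$$h|z_0|+\mathbb E\min_iD(b_i)\le8\gamma h\varepsilon.$$
In particular, $|z_0|\le8\gamma\varepsilon$. By Markov's inequality, with probability at least $1/2$ some batch point has $D(b)\le16\gamma h\varepsilon<c_0/32$. For that point, $B(y)\le16\gamma h\varepsilon$.

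*Step 4: the two scales.* The Hessian of $\langle\cdot\rangle$ at $w$ is at least $\varepsilon^2\langle w\rangle^{-3}I$. This is at least $(c/\varepsilon)I$ when $|w|\le(8\gamma+1)\varepsilon$. At a base point of norm at most $8\gamma\varepsilon$, the first-order Taylor remainder for an increment of length $t$ is therefore at least $c\min\{t^2/\varepsilon,t\}$. Here the case $t>\varepsilon$ follows from the case $t=\varepsilon$ by convexity. Consequently,
$$\min\Big\{\frac{(e\cdot y)^2}\varepsilon,|e\cdot y|\Big\}+\sqrt\varepsilon\min\Big\{\frac{|y^\perp|^2}\varepsilon,|y^\perp|\Big\}\le Ch\varepsilon.$$
Since $h\le\varepsilon\le1$, we obtain $|e\cdot y|\le C\sqrt h\,\varepsilon$ and $|y^\perp|\le C\sqrt h\,\varepsilon^{3/4}$. Dividing by $h$ proves (3.1). ∎

### B.3 Proposition 2

*Proof.* Both $Q$ and $Q^{\mathcal M}$ are bounded by one, so we may assume $\varepsilon\le1$.

Consider the process in which a strategy chooses a unit vector $e_k$ from the past, $b_k$ is drawn from $\mu_{e_k}$, and $a_{k+1}=a_k+hb_k$. Iterating the fixed point equation, and choosing nearly maximizing vectors for the reverse inequality, gives
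$$Q^{\mathcal M}(x,a)=\sup_{\text{strategies}}\mathbb E\,J(x,\mathbf a).\tag{B.7}$$
There are finitely many histories of each length, so no measurability issue arises.

Set $\zeta_k=b_k-e_k$, $K=\lceil1/h\rceil$ and $\kappa=h/\sqrt\varepsilon$. These values of $K$ and $\kappa$ satisfy the conditions of Lemma 2. On a block of $K$ steps, we couple $(b_k)$ to a sequence of unit vectors $(\bar e_k)$ in two situations.

*(a) The sequence $(\bar e_k)$ is given and deterministic.* Put $\Pi_k=I-\bar e_k\bar e_k^\top$. Use the feedback of Lemma 2(a) to define a strategy recursively by
$$e_k=\frac{\bar e_k+\sqrt\varepsilon\,w_k}{|\bar e_k+\sqrt\varepsilon\,w_k|},\qquad\chi_k=\frac h\varepsilon\Pi_k\zeta_k.$$

*(b) The strategy is given.* Put $\Pi_k=I-e_ke_k^\top$ and $\chi_k=(h/\varepsilon)\Pi_k\zeta_k$. Take $(y,w)$ from Lemma 2(b), and define on each sample path
$$\bar e_k=\frac{e_k-\sqrt\varepsilon\,w_k}{|e_k-\sqrt\varepsilon\,w_k|}.$$

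In both cases, (3.2) gives $\mathbb E_k\chi_k=0$ and $\mathbb E_k|\chi_k|^2\le\kappa$. Hence $\mathbb E\Gamma\le30m$. In both cases we also have
$$h(b_k-\bar e_k)=\varepsilon(y_{k+1}-y_k)+h(e_k-\bar e_k-\sqrt\varepsilon\,w_k)+h(I-\Pi_k)\zeta_k.\tag{B.8}$$
The vector $w_k$ is orthogonal to the unit vector that it perturbs. The middle term of (B.8) therefore has norm
$$h\big(\sqrt{1+\varepsilon|w_k|^2}-1\big)\le h\varepsilon|w_k|^2/2.$$
These norms sum to at most $\varepsilon\Gamma$, since $hK\le2$.

The last term of (B.8) is a martingale difference. In case (b), its second moment is at most $h\varepsilon^2$. In case (a), $|e_k-\bar e_k|\le\sqrt\varepsilon|w_k|$, so
$$|\bar e_k\cdot\zeta_k|\le|e_k\cdot\zeta_k|+\sqrt\varepsilon|w_k||\zeta_k|.$$
Here $w_k$ is adapted, so the second moment is at most $2h\varepsilon^2(1+\mathbb E|w_k|^2)$. In either case, each partial sum of the martingale has second moment at most $4\varepsilon^2(1+\mathbb E\Gamma)$. Thus $\Delta_k=h\sum_{j<k}(b_j-\bar e_j)$ satisfies
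$$\mathbb E\Big[|\Delta_K|+\frac1K\sum_{k<K}|\Delta_k|\Big]\le Cm\varepsilon.$$

Repeat the construction on successive blocks, conditionally on the past, and set $\bar a_k=a+h\sum_{j<k}\bar e_j$. On block $i=0,1,\dots$, the average of $\mathbb E|a_k-\bar a_k|$ is at most $C(i+1)m\varepsilon$. Since $\beta^{iK}\le\exp(-\gamma i)$, (2.2) gives
$$\mathbb E|J(x,\mathbf a)-J(x,\bar{\mathbf a})|\le Cm\varepsilon.\tag{B.9}$$

In case (b), every realization of $\bar{\mathbf a}$ is admissible, so $J(x,\bar{\mathbf a})\le Q^{h,\star}(x,a)$ on every sample path. By (B.7) and (B.9), $Q^{\mathcal M}\le Q^{h,\star}+Cm\varepsilon$.

For the opposite bound, take any admissible sequence $(a_k')$ with $a_0'=a$. Choose $\bar e_k$ to point from $\bar a_k$ toward $a_{k+1}'$, arbitrarily if they coincide. If $|\bar a_k-a_k'|\le h$, then $d=|\bar a_k-a_{k+1}'|\le2h$, and $|\bar a_{k+1}-a'_{k+1}|=|d-h|\le h$. So the two sequences stay within distance $h$. Case (a) and (2.2) now give $Q^{\mathcal M}\ge Q^{h,\star}-Cm\varepsilon$. Lemma 1 completes the proof. ∎

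### B.4 Theorem 1

*Proof of (i).* Take $f\equiv1$ and compare the rewards $r=0$ and $r=\operatorname{dist}(x,h\mathbb Z)$. In both problems,
$$Q^{\mathcal M}(x,a)=h\sum_k\beta^kr(x+kh)+\frac{\beta\mathcal M[0]}{\gamma h},$$
so the two learned values agree at $x=0$. The true values there differ by at least
$$\frac{h^2}4\sum_{k\ge1}\exp(-\gamma kh)\ge\frac h{8\gamma}.$$
Hence $\mathcal E_h(\mathcal M)\ge h/(16\gamma)$, and it suffices to show that $\varepsilon:=\max\{h,\mathcal E_h(\mathcal M)\}\ge c\rho_m$. As $\rho_m\le3$, we may assume $\varepsilon\le\varepsilon_0$.

Let $\eta\le\theta$ be the two right-hand sides in (3.1). For fixed $b$, let $\pi(b)$ be the probability that a uniformly random unit vector $e$ satisfies (3.1). Proposition 1 and Fubini's theorem give $N\sup_b\pi(b)\ge1/2$.

Suppose $\eta\le1/2$. Then (3.1) forces $|b|\ge1/2$ and confines $t=e\cdot b/|b|$ to an interval of length at most $4\eta$. It also forces
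$$\sqrt{1-t^2}=\operatorname{dist}(e,\mathbb Rb)\le\theta.$$
The density of $t$ is proportional to $(1-t^2)^{(m-3)/2}$. Therefore
$$\pi(b)\le\begin{cases}C\sqrt\eta,&m=2,\\ C\eta\min\{1,\theta\}^{m-3},&m\ge3.\end{cases}$$
These bounds hold trivially if $\eta>1/2$.

For $m=2$, we obtain $\varepsilon\ge c\sqrt h/N^2$. For $m\ge3$, we obtain both $N\eta\ge c$ and $N\eta\theta^{m-3}\ge c$. These say that
$$\varepsilon\ge c\sqrt h/N,\qquad\varepsilon^{(3m-5)/4}\ge c\,h^{(m-2)/2}/N.$$
Together with $\varepsilon\ge h$, this proves (i). ∎

*Proof of (ii).* Let $0<\theta\le1$ and $0<\eta\le\theta^2$. Choose a $\theta/4$-net $\mathcal U$ of the unit sphere in angular distance, with $|\mathcal U|\le C\theta^{1-m}$. Define
$$S=\big\{(1+j\eta)\omega:\ \omega\in\mathcal U,\ j=0,\dots,\lceil\theta^2/\eta\rceil\big\}.$$
Then $|S|\le N_0/(\eta\theta^{m-3})$ for a constant $N_0$ depending only on $m$.

Fix a unit vector $e$, and let $\mathcal U_e$ consist of the net points within angle $\theta$ of $e$. The points $\omega/(\omega\cdot e)$, $\omega\in\mathcal U_e$, lie in the hyperplane $e\cdot b=1$. Their convex hull contains $e$. Otherwise, some unit vector $t\perp e$ would have $t\cdot\omega<0$ for all $\omega\in\mathcal U_e$. But a net point within angle $\theta/4$ of $\cos(\theta/2)e+\sin(\theta/2)t$ belongs to $\mathcal U_e$ and has $t\cdot\omega>0$.

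Since $1\le1/(\omega\cdot e)\le1+\theta^2$, each point $\omega/(\omega\cdot e)$ lies between two consecutive points of $S$ on its ray. We thus obtain a probability measure $\mu_e$ on $S$ with mean $e$, on whose support
$$|e\cdot b-1|\le\eta,\qquad|b-e|\le\tan\theta+\eta\le3\theta.$$

Given $\varepsilon\ge h$, choose $\eta=\min\{1,\varepsilon/\sqrt h\}$. Choose $\theta=\sqrt\eta$ if $m=2$, and $\theta=\min\{1,\varepsilon^{3/4}/\sqrt h\}$ if $m\ge3$. In both cases $\eta\le\theta^2\le\varepsilon^{3/2}/h$. Proposition 2 therefore applies with $5\varepsilon$ in place of $\varepsilon$, and gives error at most $C\varepsilon$. The size satisfies
$$|S|\le N_0\begin{cases}\max\{1,\sqrt h/\varepsilon\}^{1/2},&m=2,\\ \max\{1,\ \sqrt h/\varepsilon,\ h^{(m-2)/2}\varepsilon^{-(3m-5)/4}\},&m\ge3.\end{cases}$$
For $N\ge N_0$, this is at most $N$ when $\varepsilon$ is a sufficiently large constant multiple of $\rho_m(h,N)$. ∎

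### B.5 Corollary 1

*Proof.* Part (i) follows by solving $\rho_m(h,N)=O(h^\alpha)$ for $N$.

For (ii), error at most $\varepsilon$ forces $h\le C\varepsilon$. If $m=2$, Theorem 1 gives $N/h\ge ch^{-3/4}\varepsilon^{-1/2}\ge c\varepsilon^{-5/4}$. If $m\ge3$, it gives
$$N/h\ge c\max\big\{h^{-1/2}\varepsilon^{-1},\ h^{(m-4)/2}\varepsilon^{-(3m-5)/4}\big\}.$$
For $m=3$, this is at least $c\varepsilon^{-3/2}$. For $m\ge4$, the first term is at least $\varepsilon^{-7/4}$ when $h\le\varepsilon^{3/2}$, and the second is at least $\varepsilon^{-7/4}$ otherwise.

Theorem 1(ii) attains these orders. For $m\le3$, take $h\asymp\varepsilon$ and $N\asymp h^{-(m-1)/4}$. For $m\ge4$, take $h\asymp\varepsilon^{3/2}$ and $N\asymp h^{-1/6}$. ∎

### B.6 Proposition 3

*Proof.* On each axis, use the points with coordinate $\pm2q/j$ for $j=1,\dots,2q$. For a unit vector $e=(e_1,\dots,e_m)$, put
$$Z=1+\frac{\|e\|_1}q,\qquad t_i=\frac{|e_i|+1/q}Z.$$
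Then $Z\le1+\sqrt m/q\le2$, $1/(2q)\le t_i\le1$ and $\sum_i|e_i|t_i=1$.

To sample from $\mu_e$, choose axis $i$ with probability $|e_i|t_i$. Round $t_i$ randomly to an adjacent multiple $T_i$ of $1/(2q)$, in such a way that $\mathbb E[1/T_i]=1/t_i$. Take the point of that axis with coordinate $\operatorname{sign}(e_i)/T_i$. The mean is $e$.

Since $T_i\ge t_i/2$ and $|e_i|\le2t_i$, we have $|e_i|t_i/T_i^2\le8$. It follows that $\int|b-e|^2d\mu_e\le\int|b|^2d\mu_e\le8m$ and
$$\int(e\cdot b-1)^2d\mu_e\le8\sum_i\mathbb E(|e_i|-T_i)^2\le8\sum_i\Big(\frac{|e_i|\sqrt m+3/2}{q}\Big)^2\le\frac{50m}{q^2}.$$
Apply Proposition 2 with $\varepsilon=(8mh)^{2/3}+\sqrt{50mh}/q$. For the last assertion, take $q=\lceil\max\{\sqrt m,h^{-1/6}\}\rceil$. ∎

### B.7 Theorem 2

*Proof.* Write $[g]_2=\max_{i,j}\sup|\partial_{ij}g|$. We use the following standard properties of cubic B-splines [18]. The value $S_kg(b)$ is a convex combination of values at nodes within sup-distance $2^{1-k}$ of $b$, and $S_k$ reproduces affine functions. The function $S_kg$ is $C^2$, and each of its second derivatives is a convex combination of second difference quotients at those nodes. Hence
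$$[S_kg]_2\le[g]_2,\qquad[S_kg]_2\le4^{k+1}\|g\|_\infty,\qquad\|S_kg-g\|_\infty\le C4^{-k}[g]_2,\tag{B.10}$$
with the left sides taken on $\Omega_k$ and the right sides on $\Omega_{k-1}$.

*Monotonicity.* On $\Omega_0=[-3,3]^m\subset\Sigma$, the function $g_0$ is a convex combination of vertex values. All operations defining $\mathcal M$ thus preserve order and commute with adding constants. By induction, $u_-\le g_k\le u_+$. The rule depends only on $u|_\Sigma$, so we may apply it to any continuous function.

*Number of evaluations.* Let $p=\nabla g_0$. If $p=0$, then $\mathcal M[u]=u_+$. Suppose $p\ne0$. The median in (4.1) differs from $g_{k-1}$ by at most $\lambda_k(u_+-u_-)\le C\lambda_k|p|$. By (B.10),
$$[g_k]_2\le[g_{k-1}]_2+C\delta|p|/\ell.$$
Thus $[g_k]_2\le C\delta|p|$ for all $k\le\ell$, and $\|g_k-g_{k-1}\|_\infty\le C4^{-k}\delta|p|$ on $\Omega_k$. So $g_\ell-g_0$ and its second derivatives are bounded by $C\delta|p|$ on $[-1,1]^m$. By Taylor's formula, so is its gradient.

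Fix $\delta$ small enough that $|\nabla g_\ell|\ge|p|/2$ and $\|D^2g_\ell\|\le|p|/4$ on the unit ball. Then $\Phi=\nabla g_\ell/|\nabla g_\ell|$ is a $1/2$-contraction of the ball. By the first-order condition, every maximizer of $g_\ell$ on the ball is a fixed point of $\Phi$. Therefore $\ell$ iterations of $\Phi$ from $0$ locate the maximizer to within $2^{-\ell}$.

The restriction of $g_\ell$ to the cube of radius $2^{-\ell}$ around a point $b$ of the ball is determined by the vertex values and, for each $k$, by the values of $u$ at nodes of $2^{-k}\mathbb Z^m$ within sup-distance $2^{2-k}$ of $b$. There are at most $9^m$ such nodes for each $k$. Reading them at the $\ell+1$ iterates determines each gradient step and then the exact maximum.

*Consistency.* We claim that, for a small $c_1=c_1(m)$ and $u\in C^2(\Sigma)$,
$$H:=\sup_\Sigma\|D^2u\|\le\frac{c_1}\ell|\nabla u(0)|\quad\Longrightarrow\quad\Big|\mathcal M[u]-\max_{|b|\le1}u\Big|\le Ch^2H.\tag{B.11}$$
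Taylor's formula gives $|u-g_0|\le CH$ on $\Sigma$ and $|p-\nabla u(0)|\le CH$. The simplex contains the unit ball around each point of $\Omega_0$, so $u_+-g_0\ge|p|$ and $g_0-u_-\ge|p|$ there.

Suppose inductively that $|u-g_{k-1}|\le C4^{-k}H$ on $\Omega_{k-1}$. For small $c_1$, both $u_+-g_{k-1}$ and $g_{k-1}-u_-$ are at least $|\nabla u(0)|/2$, while $|u-g_{k-1}|\le\lambda_k|\nabla u(0)|/2$. The median in (4.1) is then $u$. So $g_k=S_ku$, and (B.10) continues the induction. Since $4^{-\ell}\le h^2$, this proves (B.11).

Now let $\psi(y)=h^2\exp(|y|/\tau)$ with $\tau=A\ell h$, where $A=\max\{3/c_1,\max_{b\in\Sigma}|b|\}$. For either sign, $u(b)=\pm\psi(y+hb)$ satisfies
$$\Big|\mathcal M[u]-\max_{|b|\le1}u\Big|\le Ch^2(1+\psi(y)).\tag{B.12}$$
Indeed, if $|y|\le2\tau$, then $|u|\le\exp(3)h^2$ on $\Sigma$. Otherwise $|y+hb|\ge\tau$ on $\Sigma$. In that case $H\le3\psi(y)h^2/\tau^2$ and $|\nabla u(0)|=\psi(y)h/\tau$, so (B.11) applies.

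*Global error.* Define the bounded Lipschitz functions
$$Q^+(x,a)=\min_{a'}\{Q^{h,\star}(x,a')+\psi(a-a')\},\qquad Q^-(x,a)=\max_{a'}\{Q^{h,\star}(x,a')-\psi(a-a')\}.$$
Since $|Q^{h,\star}|\le1$, at either extremum the vector $y=a-a'$ satisfies $\psi(y)\le3$. Hence $|y|\le d:=\tau\log(3/h^2)$, where $h\le d\le Ch\log^2(1/h)$. By Lemma 1, $\|Q^\pm-Q^{h,\star}\|_\infty\le Cd$.

Write $\xi=\xi(x,a;h)$ and $\xi'=\xi(x,a';h)$. Then $|\xi-\xi'|\le2hd$ and $|r(x,a)-r(x,a')|\le d$.

For $Q^+$, choose $|b'|\le1$ with $|y-hb'|=\max\{|y|-h,0\}$. For every $b$,
$$Q^+(\xi,a+hb)\le Q^{h,\star}(\xi',a'+hb')+\psi(y-hb'+hb)+Chd.$$
The maximum of the $\psi$ term over $|b|\le1$ is at most $\psi(y)+3h^2$. Applying $\mathcal M$, and using (B.12) and (2.1), gives
$$\mathcal TQ^+(x,a)\le Q^{h,\star}(x,a')+\beta\psi(y)+Chd\le Q^+(x,a)+Chd.$$

For $Q^-$, let $b'$ attain the supremum in (2.1) at $(x,a')$. For every $b$,
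$$Q^-(\xi,a+hb)\ge Q^{h,\star}(\xi',a'+hb')-\psi(y-hb'+hb)-Chd.$$
Here $\psi(y-hb')\le9$, and the $\psi$ term equals $\psi(y)$ at $b=b'$. So (B.12) gives $\mathcal TQ^-\ge Q^--Chd$.

Monotonicity now yields $\sup(Q^{\mathcal M}-Q^+)\le\beta\sup(Q^{\mathcal M}-Q^+)+Chd$, and similarly for $Q^--Q^{\mathcal M}$. Therefore $Q^--Cd\le Q^{\mathcal M}\le Q^++Cd$. Lemma 1 completes the proof. ∎
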